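# Frame and Total Variation Denoising of Two-Dimensional Images in Nearly Linear Time under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of solving variational denoising problems to high accuracy. The data term is quadratic, and the regularizer is any sum of Euclidean norms of local filter responses. This includes ℓ₁ penalties on frame coefficients with bounded support and isotropic total variation. Suppose that the datum is an arbitrary two-dimensional image with N pixels plus white Gaussian noise of standard deviation σ. We prove that, with high probability, a randomized algorithm reaches accuracy ε in a number of real arithmetic operations which is N times a polynomial in λ/σ, the size and overlap of the filters, and the logarithms of N, 1/ε and the range of the data. Here λ is the regularization weight, and it need not be small. The main tool is a determinant inequality, valid in every dimension. In two dimensions it shows that the inverse Newton matrices of noisy problems have off-diagonal blocks of polylogarithmic numerical rank for fixed λ/σ, however ill-conditioned they are.

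**Keywords** Frame shrinkage · total variation · smoothed analysis · path following · hierarchical matrices · image denoising

## 1 Introduction

Many denoising methods compute the minimizer $\hat u$ of a functional

$$F(u)=\tfrac12\|u-f\|_2^2+\sum_j\|D_ju\|_2 ,\qquad u\in\mathbb R^N, \tag{1}$$

on a square grid of $N$ pixels. If every $D_j$ is a single weighted frame vector, (1) is a discrete Besov-norm model. If $D_j$ collects the differences at one pixel, it is the model of Rudin et al (1992).

Setzer (2009) treats both cases. He identifies the alternating split Bregman method of Goldstein and Osher (2009) with Douglas-Rachford splitting and, for Parseval frames, with an iterated frame shrinkage. He also compares it with multistep methods and attributes its good performance to its similarity to a Newton-type method. This raises the question of whether the accuracy of a second-order method can be had at essentially the cost of one shrinkage step.

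The known bounds leave a gap. Shrinkage steps cost $O(N)$ operations, but the general estimates for the number of steps are polynomial in $1/\varepsilon$, even with acceleration, see (Beck and Teboulle 2009). The same dependence appears in the total variation algorithm of Chin et al (2013). Interior point methods depend only logarithmically on $\varepsilon$. For linear programs with the sparsity of a two-dimensional grid, however, the best bound we know is of order $N^{3/2}$, see (Dong et al 2024). Anisotropic total variation is an exception, since its dual is a network flow problem and can be solved in almost linear time (Chen et al 2022). General frames have no such network structure.

These estimates do not use the fact that $f$ is noisy. We assume that

$$f=f_0+\sigma\xi , \tag{2}$$

where $f_0$ is any fixed image and $\xi$ is a standard Gaussian vector. We call the regularizer *$r$-local with weight $\lambda$* if

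- each $D_j$ has at most $r$ rows and involves only the pixels of an $r\times r$ window,
- each pixel occurs in at most $r$ terms, and
- $\|D_j\|\le\lambda$ for all $j$.

Our main result, Theorem 2, states that for such regularizers and $\varepsilon\le\sigma$ one can compute $\hat u$ to accuracy $\varepsilon$, with high probability, using

$$N\cdot \operatorname{poly}\Big(r,\ \frac\lambda\sigma,\ \log\frac{2N(\|f_0\|_\infty+\sigma)}{\varepsilon}\Big)$$

real arithmetic operations. This is a smoothed complexity bound in the sense of Spielman and Teng (2004), in which only the image is perturbed and the filters are arbitrary. It remains nearly linear for the usual statistical choices $\lambda\approx\sigma\sqrt{\log N}$ and $\lambda\approx\sigma\log N$.

One regularizing effect of noise in two dimensions is already known. The level sets of an anisotropic total variation minimizer are ground states of a random field Ising model, cf. (Chambolle 2005), for which Ding and Xia (2021) and Aizenman et al (2020) proved exponential decay of correlations. Their proofs use a comparison principle which (1) does not have in general. We do not prove such a decay. We show instead that distant parts of the image interact through very few degrees of freedom, and that this is enough for an algorithm.

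Section 2 proves this structural statement and derives a linear solver from it. Section 3 applies both to (1).

## 2 Newton matrices of noisy variational problems

We work with a grid of *sites* $\{1,\dots,n\}^d$, where $n=2^\nu$, and measure distances in the maximum norm. Let $W$ be a matrix with $M$ nonzero rows. Every row $j$ and every unknown $x$ is attached to a site. We make two assumptions.

**(A1)** Each site carries at most $b$ rows and at most $b$ unknowns. A row at the site $y$ involves only unknowns at the sites $y+\{0,1\}^d$.

**(A2)** For every unknown $x$, the sum of $|W_{jx}|$ over the rows $j$ which are *not* at the site of $x$ is at most $\Lambda$.

We normalize $\sigma=1$, so that $f=f_0+\xi$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $s_1\ge s_2\ge\dots$ are singular values. The letter $C$ denotes absolute constants.

Let $\psi_1,\dots,\psi_M$ be nondecreasing Lipschitz functions, acting componentwise, and consider

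$$u+W^*p=f,\qquad p=\psi(Wu). \tag{3}$$

This is the optimality condition of a smoothed denoising problem. The left-hand side is strongly monotone and Lipschitz in $u$, so it defines a bi-Lipschitz bijection. At the solution, the *Newton matrix*

$$H=I+W^*\operatorname{diag}\big(\psi_j'((Wu)_j)\big)W$$

exists almost surely.

### 2.1 A determinant inequality

A function $\eta$ on the sites defines diagonal matrices on the unknowns and on the rows. We denote both by $\eta$. For an unknown $x$ at the site $y$, let $|\nabla\eta|_x$ be the maximum of $|\eta(y)-\eta(y')|$ over all $y'$ within distance one of $y$.

**Theorem 1** *Assume (A1) and (A2). For $L>0$ put*

$$\mathcal G=\{\|p\|_\infty\le6,\ \|\xi\|_\infty\le L\},\qquad \kappa=6\Lambda L+72\Lambda^2 .$$

*If $|\nabla\eta|_x\le1$ for all $x$, then*

$$\mathbb E\Big[1_{\mathcal G}\prod_i\max\big\{1,\,s_i(e^{\eta/2}H^{-1}e^{-\eta/2})\big\}\Big]\le\exp\Big(\kappa\sum_x|\nabla\eta|_x^2\Big). \tag{4}$$

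The right-hand side depends neither on $f_0$ nor on the slopes of the $\psi_j$. Conjugation by exponential weights goes back to Combes and Thomas (1973). Pairing a deformation with its opposite, so that only its Dirichlet energy remains, is familiar from Mermin-Wagner arguments, see (Pfister 1981).

*Proof:* 1. Define

$$T_\eta(u)=u+e^{-\eta}W^*e^{\eta}\psi(Wu),\qquad B=\begin{pmatrix}I\\ \operatorname{diag}(\psi_j')^{1/2}W\end{pmatrix},\qquad H_\eta=B^*e^\eta B .$$

The map $e^\eta T_\eta$ is strongly monotone, so $T_\eta$ is injective. It is Lipschitz, with derivative $e^{-\eta}H_\eta$ almost everywhere. Let $\varphi$ be the standard Gaussian density. The change of variables formula gives

$$\int\varphi(T_{\pm\eta}(u)-f_0)\,\det e^{\mp\eta}\,\det H_{\pm\eta}\,du\le1 .$$

The solution of (3) has the density $\varphi(T_0(u)-f_0)\det H$. Put $V_\pm=T_{\pm\eta}(u)-T_0(u)$ and

$$\mathcal R=\frac{\sqrt{\det H_\eta\,\det H_{-\eta}}}{\det H}.$$

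The Cauchy-Schwarz inequality, applied to the two integrals, yields

$$\mathbb E\Big[\mathcal R\,\exp\Big(-\tfrac12\langle\xi,V_++V_-\rangle-\tfrac14\|V_+\|^2-\tfrac14\|V_-\|^2\Big)\Big]\le1 .$$

We have $V_\pm(x)=\sum_j(e^{\pm(\eta_j-\eta_x)}-1)W_{jx}p_j$, and the rows at the site of $x$ do not contribute. For $|t|\le1$ it holds that $|e^t-1|\le2|t|$ and $\cosh t-1\le t^2$. On $\mathcal G$ we therefore get

$$|V_\pm(x)|\le12\Lambda|\nabla\eta|_x,\qquad \tfrac12|V_+(x)+V_-(x)|\le6\Lambda|\nabla\eta|_x^2 .$$

Hence $\mathbb E[1_{\mathcal G}\mathcal R]$ is at most the right-hand side of (4).

2. Let $U_\pm=e^{\pm\eta/2}BH^{-1/2}$. Since $U_-^*U_+=I$, the matrix $\Pi=U_+U_-^*$ is idempotent. Its nonzero singular values are therefore at least one. Their squares are the eigenvalues of $(U_+^*U_+)(U_-^*U_-)$, so the singular values have product $\mathcal R$. The upper left block of $\Pi$ is $e^{\eta/2}H^{-1}e^{-\eta/2}$, and passing to a block does not increase singular values. Thus the product in (4) is at most $\mathcal R$. ∎

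### 2.2 Numerical rank

Now let $d=2$. For a dyadic square $Q$ of side $\ell\ge2$, let $Q^+$ be the set of sites within distance $\ell/2$ of $Q$. We write $1_Q$ for the restriction to the unknowns in $Q$. We call $H$ *$(k,\zeta)$-compressible* if

$$s_{k+1}\big(1_QH^{-1}1_{(Q^+)^c}\big)\le\zeta\qquad\text{for all such }Q .$$

**Corollary 1** *In the setting of Theorem 1 with $d=2$, let $0<\zeta\le\frac12$, $\omega=4\log(1/\zeta)$ and $k\ge144\,b\kappa\omega+4b\omega^2$. The probability that $\mathcal G$ occurs and $H$ is not $(k,\zeta)$-compressible is at most $n^2\zeta^4$.*

*Proof:* If $\ell<2\omega$, the block has at most $k$ nonzero rows. Otherwise choose

$$\eta(y)=\omega\,\big(1-2\operatorname{dist}(y,Q)/\ell\big)_+ .$$

Then $|\nabla\eta|\le2\omega/\ell\le1$, and $|\nabla\eta|$ vanishes outside a set of $9\ell^2$ sites. Thus $\sum_x|\nabla\eta|_x^2\le36b\omega^2$.

The matrix in (4) contains $e^{\omega/2}1_QH^{-1}1_{(Q^+)^c}$ as a block. If compressibility fails at $Q$, the product in (4) is at least $(e^{\omega/2}\zeta)^k=e^{k\omega/4}$. By Markov's inequality, this happens on $\mathcal G$ with probability at most

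$$\exp(36b\kappa\omega^2-k\omega/4)\le e^{-\omega}=\zeta^4 .$$

There are at most $n^2$ squares. ∎

**Remark 1** The noise is essential. Let $W$ consist of the horizontal differences, and take $f=0$ and $\psi_j(z)=hz$. As $h\to\infty$, the matrix $H^{-1}$ tends to the averaging operator along image lines. For $\ell=n/4$ the block then has $\ell$ singular values of order one.

### 2.3 A dynamic linear solver

Compressibility allows us to solve linear systems, and to update their solutions, at small cost. We use nested local bases, as in $\mathcal H^2$-matrices (Hackbusch et al 2000). For elliptic equations, low-dimensional approximations of local solutions were obtained by Bebendorf and Hackbusch (2003) and Babuška and Lipton (2011). Here Corollary 1 takes the place of ellipticity.

**Lemma 1** *Let $\Gamma\ge7n$, $k\ge b$ and $0<\zeta\le\frac12$. Suppose that $H$ is $(k,\zeta)$-compressible, couples only sites within distance one, and satisfies $I\preceq H\preceq\Gamma I$. Let $\|g\|\le\Gamma$. For each site $y$, let $\Psi_y$ be a quadratic polynomial in the unknowns within distance one of $y$. Put $\mathcal T=C(k\log(\Gamma/\zeta))^C$.*

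*With $n^2\mathcal T$ operations one can build an implicit representation of a vector $\tilde u$ with*

$$\|\tilde u-H^{-1}g\|\le\Gamma^{3\nu+4}\zeta .$$

*Afterwards, each of the following tasks costs at most $\mathcal T$ operations:*

*i) compute an entry of $\tilde u$;*

*ii) compute $\sum_{y\in Q}\Psi_y(\tilde u)$ for a dyadic square $Q$;*

*iii) update the representation after a change of $H$, $g$ or $\Psi$ within distance one of a site, provided that the hypotheses still hold.*

*Proof:* 1. *The spaces.* Put $\zeta_l=\Gamma^{3l}\zeta$. To each square $Q$ of side $2^l$ we assign a space $Y_Q$ of vectors supported in $Q$, with $\dim Y_Q\le k+1$. Let $\mathcal V_l$ be the orthogonal sum of these spaces. For $l=0$ we take all vectors at the site.

For $l\ge1$, consider the ellipsoid of all pairs $(v,t)$, with $t\in\mathbb R$ and $v\in\mathcal V_{l-1}$ supported within distance $2^l$ of $Q$, such that

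$$\|v\|^2+t^2+\zeta_l^{-2}\|1_{Q^+}(Hv-tg)\|^2\le1 . \tag{5}$$

We can write

$$1_Qv=t\,1_QH^{-1}g+1_QH^{-1}1_{Q^+}(Hv-tg)+1_QH^{-1}1_{(Q^+)^c}(Hv-tg).$$

The first term lies on a fixed line. The second has norm at most $\zeta_l$. The third is within $2\Gamma\zeta\le\zeta_l$ of a fixed $k$-dimensional space. Hence the image of the ellipsoid under $(v,t)\mapsto1_Qv$ has at most $k+1$ semiaxes longer than $2\zeta_l$. We choose $Y_Q\subset1_Q\mathcal V_{l-1}$ of dimension at most $k+1$ such that this image is within $3\zeta_l$ of $Y_Q$.

2. *The error.* Let $u^*=H^{-1}g$, let $u_l$ be its orthogonal projection onto $\mathcal V_l$, and put $e_l=\|u^*-u_l\|$. We claim that $e_l\le\zeta_{l+1}$. This is clear for $l=0$.

Suppose that it holds for $l-1$. Take $t=1$, and let $v$ be the restriction of $u_{l-1}$ to the sites within distance $2^l$ of $Q$. The left-hand side of (5) is then at most $2\Gamma^2+1$. Thus $1_Qu_{l-1}$ is within $6\Gamma\zeta_l$ of $Y_Q$. Summing the squares over $Q$ gives

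$$e_l\le(1+6n\Gamma)\zeta_l\le\zeta_{l+1}.$$

Let $\tilde u$ minimize $\|Hv-g\|$ over $\mathcal V_\nu$. Then $\|\tilde u-u^*\|\le\|Hu_\nu-g\|\le\Gamma e_\nu$, which is the asserted bound.

3. *The cost.* At each square $Q$ of level $l$ we store an orthonormal basis of $Y_Q$, expressed in the bases of the four children. We also store the restrictions to $v\in\mathcal V_l$ of the polynomials $\|1_Q(Hv-tg)\|^2$ and $\sum_{y\in Q}\Psi_y(v)$. They involve only $Q$ and its eight neighbours, so they have $O(k^2)$ coefficients. They are obtained by adding the polynomials of the children and substituting the new bases.

The form (5) is assembled from the data of at most 36 squares of level $l-1$. A Cholesky factorization then gives a matrix $S$ of size $O(k)$ which maps the unit ball onto the image ellipsoid. Apply the classical Jacobi method to $SS^*$ until the off-diagonal part has norm at most $\zeta_l^2$, and keep the $k+1$ directions with the largest diagonal entries. This takes $O(k^2\log(k/\zeta))$ rotations. The discarded block has norm at most $6\zeta_l^2$, so we obtain an admissible $Y_Q$.

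Thus the data of a square are computed from those of boundedly many nearby squares on the preceding level. The side lengths double from level to level, so a local change affects only $O(1)$ squares on each level. This proves iii) and the bound for the construction. For i) and ii), we pass the coefficients of $\tilde u$ from the root down to the required squares and their neighbours. ∎

## 3 Application to image denoising

We count real arithmetic operations, including square roots and comparisons. Drawing a uniform, exponential or Gaussian random number counts as one operation.

**Theorem 2** *Let the regularizer in (1) be $r$-local with weight $\lambda$ on a two-dimensional square grid. Let $f$ be given by (2), with $\|f_0\|_\infty\le R$, and let $0<\varepsilon\le\sigma$. There is a randomized algorithm which receives $f$, the $D_j$ and the numbers $r,\lambda,\sigma,R,\varepsilon$, and uses at most*

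$$C\,N\Big(r\,\big(1+\tfrac\lambda\sigma\big)\log\frac{2N(R+\sigma)}{\varepsilon}\Big)^{C}$$

*operations. With probability at least $1-1/N$ over the noise and its own random choices, it returns $u$ with*

$$F(u)-F(\hat u)\le\varepsilon^2/2,\qquad\text{and hence}\qquad\|u-\hat u\|\le\varepsilon .$$

We first treat the $\ell_1$ problem

$$\min_u\ \tfrac12\|u-f\|^2+\|Wu\|_1,\qquad f=f_0+\xi, \tag{6}$$

under (A1) and (A2) with $d=2$. Let $G$ be an upper bound for $bn^2$, $\|W\|$, $\|f_0\|$, $1/\varepsilon$ and a sufficiently large absolute constant. Put $L=\log G$.

**Proposition 1** *With probability at least $1-2/G$, problem (6) can be solved to objective error $\varepsilon^2/2$ using at most $Cn^2(b(1+\Lambda)L)^C$ operations.*

We prove this in Sections 3.1–3.3. Except with probability $G^{-2}$, we have $\|\xi\|_\infty\le L$ and hence $\|f\|\le2G$. We assume this from now on.

### 3.1 A piecewise linear dual path

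The dual of (6) is the minimization of $\frac12\|f-W^*p\|^2$ over $\|p\|_\infty\le1$. For such $p$ and $u=f-W^*p$, the duality gap is

$$\operatorname{gap}(p)=\|Wu\|_1-\langle p,Wu\rangle .$$

Fast interior point methods update only those weights which have changed appreciably, see (Cohen et al 2019; Dong et al 2021). Their iterates are only roughly centered, whereas Corollary 1 concerns exact solutions. We therefore replace the logarithmic barrier by a piecewise quadratic function. The resulting path is piecewise linear, and its pieces can be identified exactly.

Let $a=2^J\in[G^9,2G^9)$. We index the dual constraints by $e=(j,\pm)$, with slacks $q_e=1\mp p_j$. Draw independent standard exponential variables $X_{e,i}$ for $0\le i\le J$, and put $\theta_{e,i}=1-X_{e,i}/(30L)$. For $\tau\in[a^{-2},4]$ define

$$\chi_{e,i}(q,\tau)=a4^{-i}(2^i\theta_{e,i}\tau-q),\qquad \chi_e=\max_i\chi_{e,i}.$$

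In the relevant range, $\chi_e$ is a polygonal substitute for $a\tau^2/(4q)$. The *path* is the solution of

$$u=f-W^*p,\qquad (Wu)_j=Z_j(p_j,\tau):=\chi_{j,+}(1-p_j,\tau)-\chi_{j,-}(1+p_j,\tau). \tag{7}$$

The slopes of $Z_j(\cdot,\tau)$ lie in $[2/a,2a]$. For fixed $\theta$ and $\tau$, (7) is therefore an instance of (3) with $\psi_j=Z_j(\cdot,\tau)^{-1}$.

We call $\theta$ *regular* if all its entries lie in $[0.9,1]$. This fails with probability at most $2M(J+1)G^{-3}\le1/G$.

A *pattern* $\pi=(i_e)$ selects one line $\chi_{e,i_e}$ for each $e$. Using these lines in (7) replaces $Z_j$ by $A_jp_j+\beta_j^0+\tau\beta^1_j$. With $i_\pm=i_{j,\pm}$ and the selected values $\theta_\pm$, we have

$$A_j=a(4^{-i_+}+4^{-i_-}),\quad \beta_j^0=a(4^{-i_-}-4^{-i_+}),\quad \beta_j^1=a(2^{-i_+}\theta_+-2^{-i_-}\theta_-).$$

Put $A=\operatorname{diag}(A_j)$ and $H_\pi=I+W^*A^{-1}W$. The solution for the pattern $\pi$ is $u=u^0+\tau u^1$ and $p=A^{-1}(Wu-\beta^0-\tau\beta^1)$, where

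$$H_\pi u^0=f+W^*A^{-1}\beta^0,\qquad H_\pi u^1=W^*A^{-1}\beta^1 . \tag{8}$$

For regular $\theta$, the matrix $H_\pi$ and both right-hand sides have norm at most $a^2$.

We call $\pi$ *valid* at $\tau$ if, at this solution, all selected lines attain their maxima. The solution then lies on the path. Each pattern is valid on a closed, possibly empty, interval. Hence the path is continuous and piecewise affine.

Consecutive lines satisfy

$$\chi_{e,i}-\chi_{e,i+1}=3a4^{-i-1}(c_{e,i}\tau-q),\qquad c_{e,i}=2^i(4\theta_{e,i}-2\theta_{e,i+1})/3 .$$

The *margins* of $\pi$ are the affine functions of $\tau$ given by

$$c_{e,i_e}\tau-q_e\quad(\text{if }i_e<J),\qquad q_e-c_{e,i_e-1}\tau\quad(\text{if }i_e>0).$$

We denote them by $m_\alpha$, and we write $e(\alpha)$ for the constraint to which $\alpha$ belongs. There are at most $4M$ margins.

For regular $\theta$ we have $0.53\le2^{-i}c_{e,i}\le0.74$. The breakpoints $c_{e,i}\tau$ then increase with $i$, with gaps of at least $\tau/4$. In this case $\pi$ is valid exactly when all its margins are nonnegative.

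**Lemma 2** *i) For every pattern whose selected $\theta$-values lie in $[0.9,1]$, the derivatives with respect to $\tau$ satisfy*

$$\sum_e2^{-i_e}|\dot q_e|\le2M,\qquad |\dot q_e|\le a\sqrt M .$$

*If $\theta$ is regular, then $|\dot m_\alpha|\le a^2$, and moreover:*

*ii) $\|p\|_\infty\le6$ along the path;*

*iii) the pattern $i_e\equiv0$ is valid at $\tau=4$;*

*iv) at $\tau=a^{-2}$, the projection $\bar p$ of $p$ onto $[-1,1]^M$ satisfies $\operatorname{gap}(\bar p)\le5G^{-3}$.*

*Proof:* i) We have $(WW^*+A)\dot p=-\beta^1$ and $(\beta^1_j)^2\le aA_j$. Taking the inner product with $\dot p$ gives $\sum_jA_j\dot p_j^2\le aM$, that is, $\sum_e4^{-i_e}\dot q_e^2\le M$. The stated bounds follow.

ii) We have $\chi_e(q,\tau)\ge-aq$ for all $q$, and $-q/a\le\chi_e(q,\tau)\le a\tau$ for $q\ge0$. With $z=Wu$ this gives

$$|p_j|\le1+\tau+|z_j|/a . \tag{9}$$

Hence $\|z\|\le2G^2+G^2(5\sqrt G+\|z\|/a)$. It follows that $\|z\|\le G^3$, and (9) proves the claim.

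iii) For this pattern at $\tau=4$ we have $|p_j|\le0.2+|z_j|/(2a)$. As before, $\|z\|\le G^3$. Thus $q_e\le1.3<4c_{e,0}$.

iv) If $|p_j|\le1$, then $|z_j|\le3/a$. If $\pm p_j>1$, then $\pm z_j\ge-1/a$. In all cases $|z_j|-\bar p_jz_j\le6/a$. By (9), $\|p-\bar p\|\le2G^{7/2}/a$, so replacing $p$ by $\bar p$ changes $z$ by at most $2G^6/a$ in the $\ell_1$-norm. Therefore $\operatorname{gap}(\bar p)\le(6G+4G^6)/a\le5G^{-3}$. ∎

### 3.2 Random breakpoints

The random variables $X_{e,i}$ keep the path from staying close to a breakpoint for long. Exponential perturbations were used for related purposes by Kelner and Spielman (2006) and Miller et al (2013). Put

$$\Delta=a^{-20},\qquad\mu=a^{-16},\qquad\delta=a^{-26}.$$

The multiples of $\Delta$ in $[a^{-2},4]$ are called *grid times*. The work of our algorithm will be controlled by

$$\mathcal W=\int_{a^{-2}}^4\sum_\alpha\frac{|\dot q_{e(\alpha)}|+2^{i_{e(\alpha)}}}{m_\alpha+\delta}\,d\tau ,$$

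evaluated along the path. For regular $\theta$, each numerator is at least $|\dot m_\alpha|$.

**Lemma 3** *For every fixed $f$, the following statements hold together with probability at least $0.85$:*

*i) $\theta$ is regular;*

*ii) at every grid time the valid pattern is unique, all its margins are at least $\delta$, and at most one of them is smaller than $\mu$;*

*iii) $\mathcal W\le CML^3$.*

*Proof:* Fix $\tau$ and $\pi$, and condition on the selected variables $X_{e,i_e}$. They determine $q$ and $\dot q$ for this pattern. The pattern is valid exactly when each unselected $X_{e,i}$ is at least some threshold, and these thresholds are now fixed. Equality has probability zero, so the valid pattern is almost surely unique.

Conditional on validity, the unselected variables are independent shifted exponentials. Each margin is an affine function of its own unselected variable, with slope $2^{i_e+1}\tau/(90L)$. The margins are thus conditionally independent and nonnegative, with densities at most

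$$\varrho_e=45L\,2^{-i_e}/\tau,\qquad a^{-1}\le\varrho_e\le a^3 .$$

A union bound over the grid times shows that ii) fails with probability at most

$$4a^{20}\big(4Ma^3\delta+(4Ma^3\mu)^2\big)\le2a^{-2}.$$

Under the same conditioning, the expectation of $(m_\alpha+\delta)^{-1}$ is at most

$$\varrho_e\log\big(1+1/(\varrho_e\delta)\big)\le CL^22^{-i_e}/\tau .$$

By Lemma 2 i), the integrand of $\mathcal W$, restricted to regular $\theta$, has expectation at most $CML^2/\tau$. We integrate over $\tau$ and apply Markov's inequality with failure probability $0.1$. ∎

Assume i) and ii), and suppose that $\pi$ is valid at a grid time $\tau$ but not at the next grid time $\tau-\Delta$. Over this interval, each function $q_e-c_{e,i}\tau$ changes by at most $a^2\Delta=\mu/a^2$. This is true both along the path and along the affine solution for $\pi$.

Consequently, exactly one margin of $\pi$ is negative at $\tau-\Delta$, and all the others are at least $\mu/2$. Since the breakpoints are at least $a^{-2}/4$ apart, the new valid pattern is obtained by changing the corresponding index $i_e$ by one. We call this change a *pivot*. It alters each remaining margin by at most $2\mu/a^2$.

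### 3.3 The path-following algorithm

We keep a reference value $\bar m_\alpha$ for each margin and refresh it at a rate proportional to its relative speed. Put $K=100\log a$.

**Algorithm I (Lazy Dual Path Following)**

Initialization: Draw $\theta$. Set $\tau:=4$, $i_e:=0$ and $\bar m_\alpha:=m_\alpha(4)$.

Repeat until $\tau=a^{-2}$:

1. With $w_\alpha=|\dot m_\alpha|/\bar m_\alpha$, let $h$ be the largest multiple of $\Delta$ such that $h\|w\|\le\frac18$ and $h\le\tau-a^{-2}$. If this is zero, set $h:=\Delta$. Set $\tau:=\tau-h$.
2. Draw $U$ uniformly from $[0,1]$. For each $\alpha$ with $Khw_\alpha\ge U$, set $\bar m_\alpha:=m_\alpha(\tau)$.
3. If one of these values is smaller than $\delta/2$, perform the corresponding pivot and reset the reference values of that constraint.

Output: the projection of $p$ onto $[-1,1]^M$.

The vector $w$ is never formed. We represent $u^0$ and $u^1$ from (8) by Lemma 1, with

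$$\Gamma=a^2,\qquad\zeta=a^{-6\nu-38},$$

and with the smallest integer $k$ allowed by Corollary 1. Thus $k\le Cb(1+\Lambda)^2L^4$. As $\Psi_y$ we take the sum of $w_\alpha^2$ over the margins at the site $y$. This is a local quadratic polynomial in $u^1$.

Each of the following then costs $O(\mathcal T)$ operations: evaluating a margin, refreshing it, performing a pivot, and computing the norm $\|w_Q\|$ of the part of $w$ in a dyadic square $Q$. In step 2 we descend the tree of dyadic squares and enter $Q$ only if $Kh\|w_Q\|\ge U$.

*Proof of Proposition 1:* 1. *Compressibility.* Fix a regular $\theta$. By Lemma 2 ii), Corollary 1 applies at each grid time. The probability that $\|\xi\|_\infty\le L$ and that $H_\pi$ is not compressible for the valid pattern at some grid time is at most $4a^{20}n^2\zeta^4\le a^{-90}$.

By Fubini's theorem and Markov's inequality, there is therefore a set of noise vectors of probability at least $1-1/G$ with two properties. First, $\|\xi\|_\infty\le L$. Second, a regular $\theta$ violating compressibility is drawn with probability at most $0.1$. Fix such a noise vector. Then fix a $\theta$ for which compressibility and the statements of Lemma 3 hold.

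2. *Accuracy of the linear algebra.* As long as the stored pattern is valid at some grid time, Lemma 1 gives $u^0$ and $u^1$ with error at most $a^{-30}$. The entries of $p$, the margins and their derivatives then have errors at most $a^{-28}=\delta/a^2$. Since $\bar m_\alpha\ge\delta/2$ and $h\le4$, the error in $hw_\alpha$ is at most $8a^{-2}$. Summed over all $\alpha$, or over at most $a$ iterations, these errors are at most $8/a$. The estimates below leave room for them.

3. *Correctness.* We claim that, except with probability $1/a$, the following holds initially and after each of the first $a$ iterations:

$$\pi\text{ is valid at }\tau,\qquad \tfrac12\bar m_\alpha\le m_\alpha\le\tfrac32\bar m_\alpha\quad\text{for all }\alpha . \tag{10}$$

Suppose that (10) holds before an iteration. If $h\|w\|\le\frac18$, all margins stay positive. Otherwise $h=\Delta$. If $\pi$ then becomes invalid, its unique negative margin has changed by at least $\bar m_\alpha/2$. Step 2 finds it with certainty, and step 3 performs the correct pivot. If $\pi$ stays valid, all margins are at least $\delta$ and no pivot is performed.

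It remains to control the reference values. In one iteration, a margin escapes refreshing with conditional probability $(1-Khw_\alpha)_+\le e^{-Khw_\alpha}$. Starting from any fixed iteration, the process

$$1\{\alpha\text{ has not yet been refreshed}\}\,\exp\Big(K\sum hw_\alpha\Big)$$

is thus a supermartingale. The sum exceeds $\frac14$ without a refresh with probability at most $e^{-K/4}=a^{-25}$. We take a union bound over $\alpha$ and the starting iteration.

A pivot changes any remaining margin by at most $2\mu/a^2$. Such a margin has $\bar m_\alpha\ge\mu/3$, so the relative change is at most $6a^{-2}$. The total relative change since the last refresh is therefore at most $\frac14+O(1/a)<\frac12$. This proves (10).

4. *Number of iterations.* For an iteration in which (10) holds, put

$$\Sigma=\sum_\alpha\min\{1,hw_\alpha\}.$$

The choice of $h$ gives $h\|w\|\ge\frac1{16}$, and hence $\Sigma\ge\frac1{17}$, except possibly in the last iteration.

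If there is no pivot, $\pi$ describes the path on the whole time interval. As long as $m_\alpha$ has changed by at most $\bar m_\alpha$, we have $m_\alpha+\delta\le5\bar m_\alpha$. The interval thus contributes at least $\Sigma/5$ to $\mathcal W$.

If there is a pivot, one margin along the path decreases from at least $\delta$ to zero. This contributes at least $\log2$ to $\mathcal W$. In this case $\Sigma\le1+4M\cdot3a^{-2}\le2$.

The sum of $\Sigma$ over the iterations is therefore at most $C\mathcal W\le CML^3$. In particular, the algorithm stops after $O(ML^3)<a$ iterations, so step 3 of this proof covers the whole run.

5. *Cost of the search.* On any one level of the tree, the expected number of squares entered in an iteration is

$$\sum_Q\min\{1,Kh\|w_Q\|\}\le K\Sigma .$$

The expected total number of calls to Lemma 1, up to the end of the run or the first failure of (10), is thus $O(K(\nu+1)ML^3)=O(ML^5)$. We abort a run when its cost exceeds a sufficiently large constant times $(n^2+ML^5)\mathcal T$. By Markov's inequality, this adds a failure probability of at most $0.1$.

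6. *Repetition.* For our fixed noise vector, one run succeeds with probability at least $0.85-0.1-0.1-1/a>\frac12$. By Lemma 2 iv) and step 2, its output then has a duality gap of at most $\varepsilon^2/2$. The gap can be computed with $O(b^2n^2)$ operations. We perform $\lceil2L\rceil$ independent runs and return $f-W^*p$ for the output $p$ with the smallest gap. The total failure probability is at most $2/G$. ∎

### 3.4 Total variation regularization and coupled coefficients

We reduce Euclidean norms to absolute values by a penalty version of the construction of Ben-Tal and Nemirovski (2001). Below, $|\cdot|$ and $(\cdot)_+$ act componentwise.

**Lemma 4** *For integers $m,T\ge1$ there are orthogonal $m\times m$ matrices $O_1,\dots,O_t$, with $t\le mT$, such that*

$$\rho(y_0,\dots,y_t)=\|y_t\|_1+\sum_{i=1}^t\sum_\pm\|(\pm O_iy_{i-1}-y_i)_+\|_1$$

*satisfies $\rho\ge\|y_i\|$ for all $0\le i\le t$, and $\min_{y_1,\dots,y_t}\rho\le(1+2m2^{-T})\|y_0\|$.*

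*Proof:* Put $\gamma_i=\sum_\pm(\pm O_iy_{i-1}-y_i)_+$. Then $|O_iy_{i-1}|\le y_i+\gamma_i$, so $\|y_{i-1}\|\le\|y_i\|+\|\gamma_i\|_1$. This gives the lower bound.

For the upper bound choose $y_i=|O_iy_{i-1}|$. Take $O_1=I$. Then, for each $l=2,\dots,m$, rotate the coordinates $(1,l)$ successively by $-\pi/4,-\pi/8,\dots,-\pi2^{-T-1}$. Each rotation, followed by taking absolute values, halves the range of the polar angle. In the end, every coordinate except the first is at most $2^{1-T}\|y_0\|$. ∎

*Proof of Theorem 2:* After dividing $u$, $f$, $D_j$, $R$ and $\varepsilon$ by $\sigma$, we may assume that $\sigma=1$. Put $G_0=CNr(1+\lambda)(1+R)/\varepsilon$ and choose $S=2^T\in[G_0^{20},2G_0^{20})$.

For each nonzero term $j$, introduce auxiliary vectors $v_{j,1},\dots,v_{j,t}$ as in Lemma 4. Draw an independent standard Gaussian vector $\xi'$ and define

$$\tilde F(u,v)=\tfrac12\|u-f\|^2+\tfrac12\|v\|^2-\langle v,\xi'\rangle+\sum_j\rho_j,\qquad \rho_j=\rho(D_ju,Sv_{j,1},\dots,Sv_{j,t}).$$

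1. *This is a problem of the form (6).* Write $s_+=(|s|+s)/2$ and absorb the linear terms in the deterministic part of the data. Group the pixels into sites of size $r\times r$, and add empty sites to reach a dyadic side length. This gives $n^2\le4N$.

The window of each term lies in some set $y+\{0,1\}^2$. We attach its rows and auxiliary unknowns to the site $y$. Then (A1) holds with $b\le Cr^5T$. The large coefficients, of size $S$, only connect rows and unknowns at the same site. Hence (A2) holds with $\Lambda\le r^2\lambda$.

We can take $G=G_0^C$. Proposition 1, used with accuracy $\varepsilon/2$, gives a pair $(u,v)$ with $\tilde F(u,v)\le\min\tilde F+\varepsilon^2/8$ at the claimed cost.

2. *Comparison with $F$.* There are at most $G_0^4$ auxiliary unknowns. Except with probability $2G_0^{-2}$, we have $\|(\xi,\xi')\|\le G_0^3$. Then $F(\hat u)\le\frac12\|f\|^2\le2G_0^6$. Lemma 4 and $t\le G_0^2$ give

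$$\|v\|\le G_0^{-18}\sum_j\rho_j,\qquad |\langle v,\xi'\rangle|\le G_0^{-15}\sum_j\rho_j .$$

It follows that $\tilde F(u,v)\ge(1-G_0^{-15})F(u)$ for all $(u,v)$.

Conversely, insert $\hat u$ together with auxiliary vectors that minimize the $\rho_j$. The same two estimates and the upper bound in Lemma 4 give $\min\tilde F\le F(\hat u)+O(G_0^{-9})$.

Together these inequalities yield $F(u)\le F(\hat u)+\varepsilon^2/2$. Since $F$ is strongly convex with modulus one, $\|u-\hat u\|\le\varepsilon$. The total failure probability is less than $1/N$. ∎

**Remark 2** Periodic boundary conditions are covered as well. Folding both coordinates by $i\mapsto\min\{i,\sqrt N+1-i\}$ maps periodic windows into ordinary ones and multiplies $b$ by at most four. In particular, Theorem 2 applies to the Haar-frame and forward difference discretizations of total variation in (Setzer 2009). It also applies to the Parseval frame model of that paper when the filters are finite and the number of levels is fixed.

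## 4 Conclusions

We have shown that two-dimensional denoising with local frame or total variation regularizers can be carried out to high accuracy in nearly linear time, provided that the data contain Gaussian noise. The result holds for every underlying image, and the cost depends only polynomially on $\lambda/\sigma$. The reason is inequality (4). It bounds the number of significant interactions across an annulus in terms of the Dirichlet energy of a cutoff function, and in two dimensions this energy does not depend on the scale.

Theorem 2 is a complexity result in exact real arithmetic. Its polylogarithmic factor is large, and we do not claim that Algorithm I is competitive with splitting methods at present image sizes. It also gives no bound on the number of iterations of those methods. Deblurring, frames whose atoms extend over the whole image, and three-dimensional data are not covered by the running time bound.
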